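# The Cost of Recomputing Capacity-Dependent Bid Prices in Network Revenue Management Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic programming decomposition turns the bid prices from a linear program, or the time-dependent bid prices of Kunnumkal and Topaloglu (2010), into capacity-dependent ones. We study both versions when they are computed at $n$ equally spaced times over $\tau$ periods. On a seven-leg network with stationary requests and either fixed or continuous fares, both lose $\Omega(\min\{n\sqrt\tau,\tau\})$ once $n$ exceeds a constant. With other parameters on the same network, both earn almost all of the optimal revenue when computed once, and almost none of it when $n$ lies between a large multiple of $\sqrt\tau$ and a small multiple of $\tau$. For the classical version, this range extends to $n=\tau$. The example is sharp in two respects when requests are stationary, fares are continuous, capacities are of order $\tau$ and $n\to\infty$. First, both versions are asymptotically optimal on every network if $n=o(\sqrt\tau)$. Second, the classical version recomputed in every period is asymptotically optimal whenever itineraries have at most five legs. The longest itinerary in the example has six.

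---

A standard way to control a flight network has two stages. The first computes a price for every leg from a linear program. The second solves one dynamic program per leg, in which each fare is reduced by the prices of the other legs in the itinerary. The marginal seat values from these dynamic programs then serve as bid prices. This procedure is known as dynamic programming decomposition; see Section 3.4.4 in Talluri and van Ryzin (2004). In practice, both stages are repeated many times before departure.

Kunnumkal and Topaloglu (2010) replace the first stage by a Lagrangian relaxation that gives time-dependent prices. We use their abbreviations: DLP and LRD are the policies that use the linear programming and Lagrangian prices directly, and DPD and LRDC are the decompositions built on them. They state that LRD is asymptotically optimal, and they recommend LRDC on the strength of their experiments. They also observe that recomputing more often helps DLP and LRD considerably, whereas it sometimes makes DPD and LRDC slightly worse.

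In this paper, we ask how far asymptotic optimality extends from the first stage to the second, and how much harm recomputation can do. We find that it can remove almost all of the revenue. When capacity is close to the expected high-fare demand, the first stage puts the price of a leg at one end of a gap between two fares. The dynamic program for that leg moves the price about halfway across the gap. If three legs of an itinerary do so together, then their sum overshoots. Left alone, the policy corrects itself after $O(\sqrt\tau)$ wrong decisions. In our example, however, recomputation reverses the direction of the error, so that the policy alternates between rejecting high fares and accepting low fares.

It is known that re-solving need not help. Cooper (2002) gives an example in which it lowers the revenue of an allocation policy, and Chen and Homem-de-Mello (2010) give one for bid prices. Jasin and Kumar (2013) show that no re-solving schedule reduces the order of the loss of booking limits or bid prices taken from the linear program. Bumpensanti and Wang (2020) show that probabilistic allocation, re-solved in every period, has worst-case loss of order $\sqrt\tau$, which is its loss without re-solving. Their hard instance is degenerate, as ours is. In our example, re-solving creates a loss of order $\tau$. This happens even with continuous fares, where DLP and LRD are asymptotically optimal on the same schedule, so the failure is caused by the decomposition and not by ties. The theory of decomposition has concentrated on upper bounds, as in Zhang and Adelman (2009) and Zhang (2011). We are not aware of earlier thresholds, in frequency or in itinerary length, for the resulting policy.

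Our contributions are as follows. 1) We give a network on which DPD and LRDC lose $\Omega(\min\{n\sqrt\tau,\tau\})$ for all $n$ above a constant. 2) We show that recomputation can take both methods from an arbitrarily large fraction of the optimal revenue to an arbitrarily small one. 3) For stationary requests, continuous fares and capacities of order $\tau$, we show that a schedule with $n\to\infty$ is asymptotically optimal on all networks if and only if $n=o(\sqrt\tau)$. 4) Under the same assumptions, we show that six is the smallest itinerary length at which DPD recomputed in every period can fail to be asymptotically optimal. The same holds for LRDC when $\sqrt\tau\ll n\ll\tau$. The positive results need no nondegeneracy assumption.

Section 1 defines the model and the policies. Section 2 derives a formula for the capacity-dependent bid prices. Section 3 presents the example, and Section 4 proves the positive results.

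## 1 PROBLEM FORMULATION

There are finitely many legs and finitely many request classes. Class $j$ uses one seat on each leg in a nonempty set $A_j$, and we let $L=\max_j|A_j|$. We count time backwards, so that the periods are $t=\tau,\ldots,1$. The initial capacities are $c=(c_i)$, and $x=(x_i)$ denotes the remaining capacities.

Requests are independent and identically distributed across periods, with at most one per period. The probability of a class $j$ request with fare in a set $S$ is $\nu_j(S)$. Fares lie in $[0,\bar f]$, where $\bar f\ge1$, and the total probability of a request is $\bar q\in(0,1)$. Fares are *fixed* if each $\nu_j$ is a point mass, as in Kunnumkal and Topaloglu (2010). They are *continuous* if no $\nu_j$ has an atom.

For a vector $\mu$ indexed by the legs, we write $|\mu|$ for its $\ell_1$ norm and $\mu(j)=\sum_{i\in A_j}\mu_i$. We let
$$Y_j(u)=\nu_j((u,\infty)),\qquad q_i(\mu)=\sum_{j:\,i\in A_j}Y_j(\mu(j)),\qquad g(\mu)=\sum_j\int[f-\mu(j)]^+\,\nu_j(df).$$
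The dual of the deterministic linear program in state $(t,x)$ is
$$Z_t(x)=\min_{\mu\ge0}\{\mu\cdot x+t\,g(\mu)\}.\tag{1}$$
By weak duality, the optimal total expected revenue $V^*$ is at most $Z_\tau(c)$. DLP uses a minimizer of (1) as its bid prices.

The Lagrangian relaxation has a multiplier $\alpha_{ik}\ge0$ for each leg $i$ and period $k\le t$. This multiplier is a function of the request in period $k$, whose fare and leg set we denote by $f$ and $A$. An empty period has $f=0$ and $A=\emptyset$. Letting $r_{ik}=\sum_{l\le k}\mathbb E\,\alpha_{il}$ and $\pi_{ik}=\alpha_{ik}+r_{i,k-1}$, the multipliers are chosen to minimize
$$r_t\cdot x+\sum_{k=1}^t\mathbb E\Big[f-\sum_{i\in A}\pi_{ik}\Big]^+.\tag{2}$$
This is (6)–(7) in Kunnumkal and Topaloglu (2010). LRD uses the bid prices $r_{k-1}$ in period $k$.

If $\mu$ solves (1), then taking $\alpha_{i1}=\mu_i$ and all other multipliers zero gives $\pi_{ik}=\mu_i$, and (2) equals $Z_t(x)$. We allow LRD and LRDC to use *any* multipliers for which (2) is at most $Z_t(x)$. Our results therefore hold for every choice among optimal solutions.

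To decompose the problem, we define the net fare $R_{ik}=[f-\sum_{l\in A\setminus\{i\}}\pi_{lk}]^+$ if $i\in A$, and $R_{ik}=0$ otherwise. Starting from $v_{i0}(\cdot)=0$ and $v_{ik}(0)=0$, we solve
$$v_{ik}(y)=v_{i,k-1}(y)+\mathbb E[R_{ik}-p_{ik}(y)]^+,\qquad p_{ik}(y)=v_{i,k-1}(y)-v_{i,k-1}(y-1).$$
LRDC uses the bid prices $p_i=p_{ik}(x_i)$. DPD is the special case in which $\pi_{ik}=\mu_i$ for a minimizer of (1). With $p_{ik}(0)=\infty$, induction gives $p_{ik}(y)\le p_{i,k+1}(y)\le p_{ik}(y-1)$, so each $v_{ik}$ is concave. All four policies accept a request when seats are available and the fare is at least the sum of the bid prices on its legs.

We take $n$ to divide $\tau$ and split the horizon into $n$ *windows* of $\Delta=\tau/n$ periods. All computations are repeated from the current state at the start of each window. We call $\mu=r_t$ the *base prices* of the window. For DLP and DPD, these are the minimizer of (1). The total expected revenue of the policy under discussion is $\Pi$.

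In all limits, the network and the measures $\nu_j$ are fixed, $\tau\to\infty$, and $\beta\tau\le c_i\le\tau$ for a fixed $\beta>0$. A policy is *asymptotically optimal* if $V^*-\Pi=o(\tau)$. We use $\Phi$ for the standard normal distribution function.

## 2 BID PRICES FROM THE SINGLE LEG PROBLEMS

Fix $\delta>0$. We call a state, or the period that it begins, *regular* if $t\ge\delta\tau$ and $x_i\ge\delta\tau$ for all $i$. The regular periods form an initial part of the horizon. All estimates below are uniform over regular states. This section applies to both fixed and continuous fares.

We first show that the Lagrangian prices stay close to the base prices. Related structural properties of dynamic bid prices appear in Vossen and Zhang (2015).

**Proposition 1** *There is a constant $C$ such that multipliers computed in a regular state $(t,x)$ satisfy*
$$|\mu|\le C,\qquad\sum_{k=1}^t\big(|\mu-r_{k-1}|+\mathbb E|\pi_k-\mu|\big)\le C,\qquad\mu\cdot x+t\,g(\mu)\le Z_t(x)+C.$$

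**Proof** Since $\mu\cdot x\le Z_t(x)\le t\bar f$, we have $|\mu|\le\bar f/\delta$. Let $\bar r\le\mu$ be the average of $r_0,\ldots,r_{t-1}$. Because $\sum_k\mathbb E|\alpha_k|=|\mu|$ and $g$ is convex, (2) is at least
$$\mu\cdot x+t\,g(\bar r)-|\mu|\ \ge\ Z_t(x)+(\mu-\bar r)\cdot x-|\mu|.$$
Thus $(\mu-\bar r)\cdot x\le|\mu|$, which gives $\sum_k|\mu-r_{k-1}|\le|\mu|/\delta$. It follows that $\sum_k\mathbb E|\pi_k-\mu|\le|\mu|(1+1/\delta)$. Replacing every $\pi_k$ by $\mu$ changes (2) by at most this amount. □

Given the base prices, we let
$$Q_i(u)=\sum_{j:\,i\in A_j}Y_j(u+\mu(j)-\mu_i).$$
This is the demand rate on leg $i$ when its price alone is changed to $u$. The next proposition shows that $Q_i$ is constant on most of the range where it is close to a given level.

**Proposition 2** *For all $\delta,\eta>0$, there are a finite nonempty set $H\subset(0,\bar q]$ and $\zeta\in(0,\eta)$ with the following property. For any $\mu$, $i$ and $b\ge\delta$, let $h$ be an element of $H$ nearest to $b$, and let*
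$$u^-=\inf\{u\ge0:Q_i(u)<b+\zeta\},\qquad u^+=\inf\{u\ge0:Q_i(u)\le b-\zeta\}.$$
*Then $0\le u^-\le u^+\le\bar f$, and $Q_i(u)=h$ whenever $u^-+3\eta\le u\le u^+-3\eta$.*

**Proof** At points more than $\eta$ away from the support of $\nu_j$, the function $Y_j$ takes finitely many values, one of which is zero. Let $H$ consist of the positive sums obtained by choosing one such value for each $j$.

By compactness, there is $\zeta_0>0$ such that, for every $j$, each open interval of radius $\eta$ centered in the support of $\nu_j$ has mass at least $\zeta_0$. Choose $\zeta<\min\{\eta,\delta\}$ so that $2\zeta$ is less than $\zeta_0$ and less than the distance between any two elements of $H$. The bounds on $u^\pm$ follow from $Q_i(\bar f)=0<b-\zeta$.

On $(u^-,u^+)$, we have $|Q_i-b|<\zeta$. For $u$ as in the statement, this gives $Q_i(u-2\eta)-Q_i(u+2\eta)<\zeta_0$. Hence every argument in the sum defining $Q_i(u)$ is more than $\eta$ away from the corresponding support. Therefore $Q_i(u)\in H$, and $|Q_i(u)-b|<\zeta$ forces $Q_i(u)=h$. □

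We now show that each bid price is asymptotically the expected marginal value of a seat in hindsight.

**Proposition 3** *In every regular state $(t,x)$, the bid prices of DPD and LRDC satisfy*
$$p_i=\int_0^{\bar f}\mathbb P\{\mathrm{Bin}(t,Q_i(u))\ge x_i\}\,du+o(1),$$
*where $Q_i$ is formed from the base prices of the current window.*

**Proof** We drop the index $i$. By Proposition 1, replacing each $\pi_k$ by $\mu$ changes $v_t$ by at most $C$. After this replacement, the net fares can be generated from independent uniform variables $U_k$, so that $R_k>u$ exactly when $U_k<Q(u)$. The expected sum of the $y$ largest net fares is
$$\hat v_t(y)=\int_0^{\bar f}\mathbb E\min\{y,\mathrm{Bin}(t,Q(u))\}\,du,$$
which is an upper bound on the optimal revenue. We construct a policy within $o(\sqrt\tau)$ of this bound, uniformly over $t,y\ge\delta\tau/2$.

Let $b=y/t$. If $b\ge(1+\bar q)/2$, then accepting every positive net fare suffices. Otherwise, fix $\rho\in(0,1/2)$ and apply Proposition 2 with $\delta/2$ and $\eta=\rho^3$. Set $\theta_1=h$ if $|h-b|\le\rho^{-2}t^{-1/2}$, and $\theta_1=b$ otherwise.

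Let $t_2=\lceil\rho t\rceil$. Mark each of the first $t-t_2$ periods in which $U_k<\theta_1$. If this produces $S_1$ marks, then set $\theta_2=(y-S_1)/t_2$ and mark each remaining period in which $U_k<\theta_2$. The policy uses a seat in each of the first $y$ marked periods, discarding the seat if there is no request. We have
$$\omega:=\sqrt{\mathbb E(\theta_2-\theta_1)^2}\le\frac{t|b-\theta_1|+\sqrt t}{\rho t}\le\frac{2}{\rho^3\sqrt t}.$$
Let $S$ be the total number of marks. For fixed $\rho$, the number $\theta_1$ is bounded away from 0 and 1, so the expected distance from $\theta_2$ to $[0,1]$ is $O(\omega^2)$. Therefore $\mathbb E|S-y|\le\sqrt{t_2}+O_\rho(1)$.

For a level $q$, let $X$ count the unmarked periods with $U_k<q$, and let $X'$ count the marked periods with $U_k\ge q$. The number of seats used in periods with $U_k<q$ falls short of $\min\{y,\#\{k:U_k<q\}\}$ by at most $\min\{X,X'\}+|S-y|$. If $q=\theta_1$, then $\min\{X,X'\}=0$. Otherwise, one of $X$ and $X'$ receives contributions only from the last $t_2$ periods, and
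$$\mathbb E\min\{X,X'\}\le t_2\,\mathbb E\big[|\theta_2-\theta_1|-|q-\theta_1|\big]^+\le t_2\min\{\omega,\ \omega^2/|q-\theta_1|\}.$$

We put $q=Q(u)$ and integrate over $u$. There are three cases.

- Outside $[u^-,u^+]$, we have $|q-\theta_1|\ge\zeta/2$, and the bound is $O_\rho(1)$.
- Where $Q(u)=h$, the contribution is zero if $\theta_1=h$. If not, then $\omega\le1/(\rho\sqrt t)$ and the bound is at most $2\rho\sqrt t$.
- The remaining values of $u$ have measure at most $6\rho^3$, and there the bound is at most $4\rho^{-2}\sqrt t$.

The total shortfall is $O(\sqrt{\rho t})+O_\rho(1)$. Since $\rho$ is arbitrary, $|v_t(y)-\hat v_t(y)|=o(\sqrt\tau)$ uniformly.

Choose an integer $m=o(\sqrt\tau)$ for which this error is $o(m)$. By concavity, $p_i$ lies between the average increments of $v_{t-1}$ over the $m$ seats above $x_i$ and over the $m$ seats below it. These are within $o(1)$ of the corresponding averages for $\hat v_{t-1}$, whose increment at $y$ is $\int\mathbb P\{\mathrm{Bin}(t-1,Q(u))\ge y\}\,du$. Finally, $\mathbb P\{|\mathrm{Bin}(t,q)-x_i|\le m+1\}\to0$ uniformly in $q\le\bar q$. This follows from Chebyshev's inequality when $q\le\delta/2$, and from the Berry–Esseen theorem otherwise. □

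The policy in this proof combines a single re-solve, as in Reiman and Wang (2008), with the idea of Besbes, Kanoria and Kumar (2022) of moving a threshold to a nearby gap. We include the argument because we need uniformity over all base prices.

## 3 A NETWORK ON WHICH RECOMPUTATION FAILS

### 3.1 The Network and Its Bid Prices

The legs are $0,1,\ldots,6$. One may think of legs 1 to 6 as hotel nights and of leg 0 as an add-on service. We let $\mathcal U=\{1,2,3\}$ and $\mathcal D=\{4,5,6\}$. The parameters are $M\ge400$, $0<\varepsilon\le\lambda\le1/100$ and $0<\kappa\le1/4$. Each class is either *low* or *high* and has a nominal fare $F_j$.

| Legs | Low fare | High fare | Request probability |
|---|---|---|---|
| $\{1,\ldots,6\}$ | $800$ | $3M+1220$ | $1/2$ low, $\lambda$ high |
| $\{0,i\}$, $i\in\mathcal U$ | $M$ | $M+20$ | $\varepsilon$ per class |
| $\{0,i\}$, $i\in\mathcal D$ | $399$ | none | $\varepsilon$ per class |
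| $\{i\}$, $i\in\mathcal D$ | none | $400$ | $\varepsilon$ per class |
| $\{0\}$ | none | $2M$ | $\varepsilon$ |

The two classes in the first row are *long*, and the other thirteen are *side* classes. A period is empty with probability at least $1/4$.

In the version with fixed fares, class $j$ pays $F_j$. In the version with continuous fares, a low class pays a uniform fare on $[F_j-1,F_j]$ and a high class pays a uniform fare on $[F_j,F_j+1]$. Everything in this section holds for both versions.

The rates of high demand on the legs are $h_0=4\varepsilon$ and $h_i=\lambda+\varepsilon$ for $i\ge1$. We define
$$s_i=x_i-th_i,\qquad z=s_1+s_2+s_3-s_0,\qquad\sigma_{it}=\sqrt{th_i(1-h_i)},\qquad\sigma=\sigma_{1\tau}.$$
Let $\chi_i=1$ for $i\le3$ and $\chi_i=-1$ for $i\in\mathcal D$. The capacities are
$$c_0=\lceil\tau h_0+3\kappa\sigma\rceil,\qquad c_i=\lceil\tau h_i+\chi_i\kappa\sigma\rceil\quad(i\ge1).$$

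For a fixed $a>0$, a state is *central* if $t\ge a\tau$ and $|s_i|\le\sigma/a$ for all $i$. It is *aligned* if, in addition, $\chi_is_i\ge a\sigma$ for all $i$. For large $\tau$, central states are regular for a suitable $\delta$. We let $\gamma_i=\Phi(-\chi_is_i/\sigma_{it})$, which is less than $1/2$ in an aligned state. An *error* is the rejection of a high request or the acceptance of a low one.

The next proposition shows that the sign of $z$ at the start of a window determines which error the policy makes.

**Proposition 4** *There is a constant $K>0$ such that the following holds for DPD and LRDC when $\tau$ is large. If a window starts in an aligned state, then there is $\theta\in[0,M]$ such that, in every central state of the window and up to $o(1)$,*
$$p_0=\theta+20\gamma_0,\qquad p_i=M-\theta+20\gamma_i\ \ (i\in\mathcal U),\qquad p_i=400-d\gamma_i\ \ (i\in\mathcal D),\tag{3}$$
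*where $d=\min\{400,1+\theta\}$. In these states, the decisions have three properties.*

*(a) If $s_0/\sigma_{0t}+s_i/\sigma_{it}\ge a$ for all $i\in\mathcal U$, as in any aligned state, then no error is made on a side class.*

*(b) If $s_i\ge0.44\sigma$ on $\mathcal U$, then long high requests are accepted. If $s_i\le-0.44\sigma$ on $\mathcal D$, then long low requests are rejected.*

*(c) Suppose that the current state is aligned. If the window started with $z\le-K$ and now $s_i\le0.3\sigma_{1t}$ on $\mathcal U$, then all long requests are rejected. If it started with $z\ge K$ and now $s_i\ge-0.3\sigma_{1t}$ on $\mathcal D$, then all long requests are accepted. For DPD, the conditions $z<0$ and $z>0$ suffice.*

**Proof** Let $G$ be the expected fare per period from high requests. The objective in (1) equals $tG+\mu\cdot s+tJ(\mu)$, where
$$J(\mu)=\sum_{j\text{ high}}\int[\mu(j)-f]^+\nu_j(df)+\sum_{j\text{ low}}\int[f-\mu(j)]^+\nu_j(df).$$
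On $\mu\ge0$, the continuous function $J\ge0$ vanishes exactly on
$$\mathcal F=\{\mu\ge0:\ \mu(j)\ge F_j\text{ for low }j,\ \ \mu(j)\le F_j\text{ for high }j\}.$$
This polytope contains the segment
$$\mu^\theta=(\theta,\,M-\theta,\,M-\theta,\,M-\theta,\,400,\,400,\,400),\qquad0\le\theta\le M.$$

We first locate the base prices. At the start of the window, Proposition 1 gives $\mu\cdot s+tJ(\mu)\le\mu^\theta\cdot s+C$ for every $\theta$. Since $\mu$ is bounded and $|s|=O(\sqrt\tau)$, we have $J(\mu)=o(1)$. Thus $\mu$ is within $o(1)$ of some $\mu'\in\mathcal F$. Take $\theta=\min\{\mu'_0,M\}$. The constraints of $\mathcal F$ give $\chi_i(\mu'_i-\mu^\theta_i)\ge0$ for all $i$, so
$$a\sigma\,|\mu'-\mu^\theta|\le(\mu'-\mu^\theta)\cdot s\le C+o(\sqrt\tau).$$
Hence $\mu=\mu^\theta+o(1)$.

Near the segment, only the low classes on $\{0,i\}$, $i\in\mathcal U$, and the high classes on $\{i\}$, $i\in\mathcal D$, contribute to $J$. Their price sums are constant in the direction $(1,-1,-1,-1,0,0,0)$. The objective therefore has slope exactly $-z$ in this direction.

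If $z>0$, then we can move by $\min_{i\in\mathcal U}\mu_i=M-\theta+o(1)$ in this direction. If $z<0$, then we can move by $\mu_0=\theta+o(1)$ in the opposite one. Neither move can gain more than $C$. With $K=200C$, we obtain
$$\theta\ge M-0.01\ \text{ if }z\ge K,\qquad\theta\le0.01\ \text{ if }z\le-K.$$
For DPD, no gain is possible, so the sign of $z$ is enough.

We next compute the bid prices. Hold all coordinates of $\mu^\theta$ fixed except the $i$th. The values of this coordinate that keep the vector in $\mathcal F$ form the interval
$$[\theta,\theta+20]\ \ (i=0),\qquad[M-\theta,M-\theta+20]\ \ (i\in\mathcal U),\qquad[400-d,400]\ \ (i\in\mathcal D).$$
Consider $u\ge0$ at a fixed positive distance from the endpoints. For large $\tau$, $Q_i(u)$ equals $h_i$ inside the interval, exceeds $h_i$ by a positive constant to its left, and falls below $h_i$ by a positive constant to its right. By Proposition 3 and the central limit theorem, $p_i$ is the left endpoint plus $\Phi(-s_i/\sigma_{it})$ times the length, up to $o(1)$. This is (3).

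In central states, each $\gamma_i$ is bounded away from zero. Under the condition in (a), $\gamma_0+\gamma_i$ is also bounded away from one, from below, for $i\in\mathcal U$. The following inequalities then hold with fixed margins and prove (a):

- $M<p_0+p_i<M+20$ for $i\in\mathcal U$;
- $p_i<400$ and $p_0+p_i>399$ for $i\in\mathcal D$;
- $p_0<2M$.

The sum of the bid prices for a long request is, up to $o(1)$,
$$P=3(M-\theta)+1200+20\sum_{i\in\mathcal U}\gamma_i-d\sum_{i\in\mathcal D}\gamma_i.\tag{4}$$
Since $\Phi(-0.44)<0.33$, the two conditions in (b) give $P\le3M+1219.8$ and $P\ge804$, respectively. Since $\Phi(-0.3)>0.38$, the first case of (c) gives
$$P\ge3M-0.03+1200+22.8-1.515>3M+1221.2.$$
The second case gives $P\le0.03+1200+30-456<775$. □

We record three facts for use below.

*Errors are costly.* The vector $\mu^\circ=(10,M-5,M-5,M-5,398,398,398)$ satisfies every fare constraint of $\mathcal F$ with a margin of at least one. The revenue of any policy is at most $\mu^\circ\cdot c$ plus the sum of $f-\mu^\circ(j)$ over its sales. Its expectation is thus at most $\tau G+O(\sqrt\tau)$ minus the expected number of errors. Accepting only high requests, whenever seats are available, earns $\tau G-O(\sqrt\tau)$. Hence
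$$V^*=\tau G+O(\sqrt\tau),\qquad V^*-\Pi\ge\mathbb E[\text{number of errors}]-O(\sqrt\tau).\tag{5}$$

*The state is determined by noise and long errors.* Let $N$ be the expected minus the actual number of long high requests so far. Let $N_i$ be the same quantity for the high side requests that use leg $i$. These are martingales, with variances at most $\sigma^2$ and $4\varepsilon\tau$. Let $B$ be the number of rejected long high requests minus the number of accepted long low requests. Until the first side error, and up to $O(1)$ rounding terms,
$$\begin{gathered}s_0=3\kappa\sigma+N_0,\qquad s_i=\chi_i\kappa\sigma+N+B+N_i\quad(i\ge1),\\ z=3(N+B)+N_1+N_2+N_3-N_0.\end{gathered}\tag{6}$$

*Long windows rarely start with $z$ near zero.* For each window after the first,
$$\mathbb P\{\text{no side error before the window, and }|z|<K\text{ at its start}\}=O(\Delta^{-1/2}).\tag{7}$$
To see this, condition on the history through the computation that opens the preceding window. Condition also on the requests in that window, without distinguishing empty periods from requests for $\{0\}$. Decisions on long requests depend only on the capacities of legs 1 to 6, so these capacities are determined if there is no side error. On that event, $z$ is a determined quantity plus a binomial number of requests for $\{0\}$. Except with exponentially small probability, this binomial has at least $\Delta/5$ trials, so each of its values has probability $O(\Delta^{-1/2})$.

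### 3.2 The Loss per Recomputation

The next proposition shows that recomputations cost order $\sqrt\tau$ each, on average, until the total loss is of order $\tau$.

**Proposition 5** *Let $M=400$, $\lambda=\varepsilon=1/100$ and $\kappa=1/4$. There are $\xi>0$ and $n_0$ such that, for all large $\tau$ and all $n_0\le n\le\tau$, both DPD and LRDC satisfy*
$$V^*-\Pi\ge\xi\min\{n\sqrt\tau,\ \tau\}.$$

**Proof** Call period $t$ *quiet* if $t\ge(1-\rho)\tau$ and $N,N_0,\ldots,N_6$ have stayed within $0.004\sigma$ of zero up to its start. By Kolmogorov's inequality, we can fix $\rho\in(0,0.02]$ so that all periods $t\ge(1-\rho)\tau$ are quiet with probability at least $1/2$.

We show by induction that, at the start of each quiet period, there has been no side error and $|B|\le0.2\sigma+1$. Under these conditions, (6) shows that the state is aligned with $a=0.04$. By Proposition 4(a), the period has no side error. If $B\ge0.2\sigma$, then $s_i\ge0.44\sigma$ on $\mathcal U$, and $B$ cannot increase by Proposition 4(b). Likewise, $B$ cannot decrease if $B\le-0.2\sigma$. This completes the induction.

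Let $\ell=\min\{\Delta,\lfloor0.02\sigma\rfloor\}$. Suppose that a window starts in a quiet period with $z\ge K$. Then (6) gives $B\ge-0.01\sigma$, so $B\ge-0.03\sigma$ during its first $\ell$ periods. In each of these periods that is quiet, $s_i\ge-0.29\sigma\ge-0.3\sigma_{1t}$ on $\mathcal D$, and long low requests are accepted by Proposition 4(c). Symmetrically, long high requests are rejected if the window starts with $z\le-K$. In either case, each such period has an error with conditional probability at least $\lambda$.

Choose $\Delta_0$ so that the probability in (7) is at most $1/4$ when $\Delta\ge\Delta_0$. In that case, at least $\rho n-2$ windows each have probability at least $1/4$ of being entirely quiet and starting with $|z|\ge K$. The expected number of errors is then at least $\lambda\ell(\rho n-2)/4$.

Suppose instead that $\Delta<\Delta_0$. An empty period increases $z$ by $3\lambda-\varepsilon$. Let $m$ be the least multiple of $\Delta$ with $m(3\lambda-\varepsilon)\ge2K$, and note that $m$ is bounded. Split the first $\rho\tau$ periods into groups of $m+\Delta$.

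Consider a group whose first period is quiet. Either $|z|\ge K$ already, or with probability at least $4^{-m}$ the next $m$ periods are empty and a window then starts with $z\ge K$. Thus, with conditional probability at least $\lambda4^{-m}$, the group contains an error or the first period that is not quiet. The latter occurs in at most one group, so the expected number of errors is $\Omega(\tau)$.

In both cases, the expected number of errors is $\Omega(\min\{n\sqrt\tau,\tau\})$ for large $n$. The result follows from (5) when $n_0$ is large enough. □

### 3.3 Losing Almost All of the Revenue

With smaller capacity offsets and less side demand, the alternation lasts for nearly the whole horizon.

**Proposition 6** *Let $0<\lambda\le1/100$, $M=400/\lambda$ and $\kappa=\sqrt\lambda/6$. There are $\varepsilon>0$ and $C'$ such that, for all large $\tau$, both DPD and LRDC satisfy*
$$\Pi\ge(1-4\lambda)V^*\quad\text{if }n=1,\qquad\qquad\Pi\le24\lambda V^*\quad\text{if }C'\sqrt\tau\le n\le\tau/C'.$$
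*For DPD, the second inequality holds for all $C'\sqrt\tau\le n\le\tau$.*

**Proof** We use Proposition 4 with $a=\lambda/2$. Since $\sigma^2\ge\lambda\tau/2$, we can choose $\varepsilon\le\lambda^2$, with $3\lambda-\varepsilon$ irrational, so small that two conditions hold. The first is
$$2\kappa\sigma/\sigma_{0\tau}\ge1+3/\sqrt\lambda.\tag{8}$$
The second is that, with probability at least $1-\lambda$, all of $N_0,\ldots,N_6$ stay within $\kappa\sigma/11$ of zero. Call period $t$ *calm* if $t\ge\lambda\tau$ and this bound has held up to its start.

*Frequent recomputation.* Take $C'$ so large that $\Delta\le\kappa\sigma/10$. Let $W=N+B$. In each period, $W$ increases by $\lambda$ minus the number of long sales. Call a calm period that starts with $|W|>\kappa\sigma/2$ a *violation*.

In calm periods before the first violation, (6) and induction show that there is no side error, the state is aligned, and
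$$0.4\kappa\sigma\le\chi_is_i\le1.6\kappa\sigma\le0.3\sigma_{1t}\qquad(i\ge1).$$
By Proposition 4(c), all long requests in such a period are rejected if its window started with $z\le-K$. All are accepted if it started with $z\ge K$.

If $W\le-0.3\kappa\sigma$, then the window started with $W\le-0.2\kappa\sigma$ and hence with $z\le-K$, so $W$ increases. Similarly, if $W\ge0.3\kappa\sigma$, then all long requests are accepted. A first violation must therefore follow a stretch of at least $0.2\kappa\sigma-1$ periods in which all long requests are accepted and yet $W$ rises. Long requests then arrive in at most a fraction $\lambda$ of these periods, although their probability exceeds $1/2$. By Hoeffding's inequality and a union bound over at most $\tau^2$ stretches, the probability of a violation is $o(1)$.

Call a period *controlled* if it is calm, precedes any violation, and lies in a window that started with $|z|\ge K$. By (7), the expected number of other periods is at most
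$$2\lambda\tau+o(\tau)+O(\tau\Delta^{-1/2})\le3\lambda\tau,$$
provided that $\Delta\ge C'$ and $C'$ is large. For DPD, we require only $z\ne0$ in place of $|z|\ge K$. This always holds, because $z$ is an integer minus $t(3\lambda-\varepsilon)$. Thus DPD needs no lower bound on $\Delta$.

In a controlled period, a long high sale has $2\lambda$ times the conditional probability of a long low sale. There are at most $c_1\le2\lambda\tau$ long sales in total. The expected number of long high sales is therefore at most $4\lambda^2\tau+3\lambda^2\tau$, and
$$\Pi\le7\lambda^2\tau(3M+1221)+1600\lambda\tau+13\varepsilon\tau(2M+1)\le71\lambda^2M\tau.$$
Since $V^*\ge3\lambda M\tau$ by (5), we obtain $\Pi\le24\lambda V^*$.

*A single computation.* The initial state is aligned, and $\theta$ is now fixed for the whole horizon. By (4), $P$ stays in an interval of length 1260 in all central states. The two long fares are at least $3M+420$ apart, so only one of the two kinds of long error is possible in these states.

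Call a period *good* if it is calm and $|N|\le\sigma/\sqrt\lambda$ has held up to its start. By Kolmogorov's inequality, the expected number of other periods is at most $3\lambda\tau$.

We show by induction that good periods have no side errors and satisfy $|B|\le(1+1/\sqrt\lambda)\sigma+1$. Under the induction hypothesis, (6) gives $2\kappa\sigma\le s_0\le4\kappa\sigma$ and $|s_i|\le3\sigma/\sqrt\lambda$ for $i\ge1$. The state is central, and (8) gives the condition in Proposition 4(a). If $|B|\ge(1+1/\sqrt\lambda)\sigma$, then Proposition 4(b) prevents $|B|$ from increasing. This completes the induction.

Since only one kind of long error occurs, the number of errors in good periods is $|B|=O(\sqrt\tau)$. Whether a period is good is known before its request arrives, so each other period forgoes at most $G$ in expected high fares. Hence $\Pi\ge(1-3\lambda)\tau G-O(\sqrt\tau)$, and (5) completes the proof. □

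## 4 CONDITIONS FOR ASYMPTOTIC OPTIMALITY

Throughout this section, fares are continuous and $n\to\infty$. The functions $Y_j$ are then uniformly continuous, and $g$ is continuously differentiable with gradient $-q$.

In a regular period, $b=x/t$ lies in a compact set and is within $o(1)$ of its value at the start of the window. By Proposition 1, the base prices minimize $\mu\cdot b+g(\mu)$ up to $o(1)$. Every limit point of such pairs $(b,\mu)$ satisfies the exact optimality conditions. Therefore, uniformly,
$$q_i(\mu)\le b_i+o(1),\qquad\mu_i\,(b_i-q_i(\mu))=o(1).\tag{9}$$
If the policy uses bid prices $p$ in this period, then we let
$$e_j=Y_j(\mu(j))-Y_j(p(j)).$$

The next proposition reduces asymptotic optimality to a bound on the $e_j$. It is a routine use of the ratio of capacity to remaining time, as in Jasin and Kumar (2012).

**Proposition 7** *Suppose that, for every $\delta>0$, the sum of $\sum_j|e_j|$ over the regular periods has expectation $o(\tau)$. Then the policy is asymptotically optimal. In particular, DLP and LRD are asymptotically optimal when fares are continuous and $n\to\infty$.*

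**Proof** Fix $\rho\in(0,1)$ and take $\delta=\rho\beta/2$. Let $x_t$ be the capacities at the start of period $t$, and let $b_t=x_t/t$. Then
$$b_{t-1}-b_t=\frac{b_t-(x_t-x_{t-1})}{t-1}.$$
By (9), in a regular period each coordinate of this increment has conditional mean at least $-(\sum_j|e_j|+o(1))/(t-1)$. Its conditional variance is $O(\tau^{-2})$. By Doob's inequality, the maximum of $|[b_\tau-b_t]^+|$, up to and including the first irregular period, has expectation $o(1)$. If this maximum is below $\beta/2$, then all periods $t\ge\rho\tau$ are regular.

By (9), the conditional expected revenue in a regular period is at least
$$g(\mu)+\mu\cdot q(\mu)-\bar f\sum_j|e_j|\ \ge\ Z_1(b_t)-\bar f\sum_j|e_j|-o(1).$$
The function $Z_1$ is nondecreasing and Lipschitz, and $\tau Z_1(b_\tau)=Z_\tau(c)\ge V^*$. Thus $\Pi\ge(1-\rho)V^*-o(\tau)$ for every $\rho$.

For DLP, we have $e_j=0$. For LRD, Proposition 1 and the monotonicity of $r_k$ give $|\mu-r_{t-1}|\le C/t$, so $e_j=o(1)$. □

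In particular, take the continuous version of the network in Proposition 6, with any of its frequent schedules. LRD earns $(1-o(1))V^*$, while the decomposition built on it earns at most $24\lambda V^*$. The next proposition shows that such a failure needs both frequent recomputation and long itineraries.

**Proposition 8** *Suppose that fares are continuous and $n\to\infty$. DPD is asymptotically optimal in each of the following cases:*

*(i) $n=o(\sqrt\tau)$;*

*(ii) $L\le3$;*

*(iii) $L\le5$ and $n/\sqrt\tau\to\infty$.*

*LRDC is asymptotically optimal in the same cases, provided that $n=o(\tau)$.*

The proof uses a potential of size $O(\sqrt\tau)$ that falls whenever the policy departs substantially from its base prices. In case (iii), each leg moves its price at most halfway across a gap, so a departure needs three legs pushing in the same direction. Two more legs cannot offset their effect on the potential. The example in Section 3 has three more.

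**Proof** We verify the condition of Proposition 7. Let $C_0=0$ for DPD and $C_0=C$ for LRDC, so that the base prices solve (1) within $C_0$. Fix $\delta>0$ and $\eta\in(0,1/4)$, and take $H$ and $\zeta$ from Proposition 2. We consider only regular periods and large $\tau$. The constants in $O(\eta)$ depend only on the network and $\bar f$. Terms written $o(1)$ vanish for fixed $\delta$ and $\eta$.

*Step 1: Blocks.* Group the windows into blocks of $\lceil\tau^{3/4}/\Delta\rceil$ consecutive windows, the last block possibly being shorter. There are at most $\tau^{1/4}+1$ blocks, each of length $o(\tau)$. Within a block, let $b$ be the initial value of $x/t$, and let $h_i$ be an element of $H$ nearest to $b_i$. Define $s_i=x_i-th_i$ and $\sigma_{it}=\sqrt{th_i(1-h_i)}$.

All base prices in the block satisfy (9) with this $b$. For any two of them, it follows that
$$\sum_j(\mu(j)-\mu'(j))\big(Y_j(\mu'(j))-Y_j(\mu(j))\big)=(\mu-\mu')\cdot(q(\mu')-q(\mu))\le o(1).$$
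Every term on the left is nonnegative, so uniform continuity gives $q(\mu)=q(\mu')+o(1)$. Call leg $i$ *active* in the block if $|q_i(\mu)-h_i|\le2\eta$ in its first window. An active leg satisfies $q_i(\mu)=h_i+O(\eta)$ throughout the block.

*Step 2: Bid prices within a window.* For each window and leg, we find $d_i\in[0,\bar f]$ and $\theta_i\in\{0,1\}\cup[\eta,1-\eta]$ with four properties.

- (P1) Throughout the window, $p_i-\mu_i=d_i(\Phi(-s_i/\sigma_{it})-\theta_i)+O(\eta)$.
- (P2) $Q_i$ is constant on an interval with endpoints $\mu_i-\theta_id_i+O(\eta)$ and $\mu_i+(1-\theta_i)d_i+O(\eta)$.
- (P3) If the window starts with $s_i>C_0/\eta$, then $\theta_i=0$. If it starts with $s_i<-C_0/\eta$, then $\theta_i=1$.
- (P4) If the leg is not active, then $d_i=0$.

Take $u^\pm$ from Proposition 2 with level $b_i$. As a function of the $i$th price $u$, the objective in (1) has derivative $x_i-tQ_i(u)$. This is at most $-\zeta t/2$ to the left of $u^-$, and at least $\zeta t/2$ to the right of $u^+$. Hence $\mu_i$ is within $o(1)$ of $[u^-,u^+]$. Moreover, Proposition 3 gives
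$$p_i=u^-+\int_{u^-}^{u^+}\mathbb P\{\mathrm{Bin}(t,Q_i(u))\ge x_i\}\,du+o(1).$$
If $u^+-u^-<7\eta$, then we take $d_i=0$, with $\theta_i=1$ if the window starts with $s_i<0$ and $\theta_i=0$ otherwise. All four properties hold.

In the other case, $Q_i=h_i$ on $I=[u^-+3\eta,u^+-3\eta]$. Let $d_i$ be the length of $I$, and let $\theta_i\in[0,1]$ be the relative position in $I$ of the point nearest to $\mu_i$. Then (P2) holds, and (P1) follows from the central limit theorem.

The objective is convex and has slope $s_i$ on $I$. At the start of the window, we thus have $s_i\theta_id_i\le C_0$ and $-s_i(1-\theta_i)d_i\le C_0$. Resetting $\theta_i$ as (P3) requires therefore changes $\theta_id_i$ by at most $\eta$. We also round $\theta_i$ to 0 or 1 if it is within $\eta$ of that value. Both changes preserve (P1) and (P2).

It remains to check that the leg is active in this case. We have $|h_i-b_i|<\eta$ and $Q_i(0)\ge h_i$. By (9), $q_i(\mu)\le h_i+\eta+o(1)$. Also by (9), either $q_i(\mu)\ge b_i-o(1)$, or $\mu_i=o(1)$ and $q_i(\mu)\ge Q_i(0)-o(1)$. Thus $|q_i(\mu)-h_i|\le\eta+o(1)$, and Step 1 gives (P4).

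*Step 3: The potential.* Let $\Psi^*(y)=\int_{|y|}^\infty\Phi(-v)\,dv$. In cases (ii) and (iii), define for each active leg
$$w_i(y)=\frac{[\Phi(-y)-\theta_i]^+}{1-\theta_i}-\frac{[\theta_i-\Phi(-y)]^+}{\theta_i},\qquad\Psi_i(y)=\Psi^*(0)-\int_0^yw_i(v)\,dv,$$
with $0/0=0$. We have
$$\Phi(-y)-1\le w_i(y)\le\Phi(-y),\tag{10}$$
with equality on the right if $\theta_i=0$ and on the left if $\theta_i=1$. Consequently $0\le\Psi_i(y)-\Psi^*(y)\le2|y|$. The difference is zero for $y\ge0$ if $\theta_i=0$, and for $y\le0$ if $\theta_i=1$.

Let $\psi_i=\sigma_{it}\Psi_i(s_i/\sigma_{it})$ and $\psi_i^*=\sigma_{it}\Psi^*(s_i/\sigma_{it})$, so that $0\le\psi_i^*\le\sqrt\tau$. Then $\psi_i\ge\psi_i^*$ always, and (P3) gives $\psi_i\le\psi_i^*+2C_0/\eta$ at the start of each window. The definition of $\psi_i^*$ does not change within a block, so its changes telescope there. Summed over all windows, the changes in $\sum_i\psi_i$ during regular periods are therefore at least
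$$-O(\tau^{3/4})-O(nC_0/\eta)=-o(\tau).$$

In case (i), we instead take $w_i(y)=d_i(\Phi(-y)-\theta_i)$ and $\Psi_i(y)=d_i\Psi^*(0)-\int_0^yw_i(v)\,dv$. The same argument shows that $\psi_i\ge0$ always, and that $\psi_i=O(\sqrt\tau)$ at the start of each window. The sum of the changes is at least $-O(n\sqrt\tau)=-o(\tau)$.

In all cases, $w_i$ is Lipschitz, and its derivative is bounded by a multiple of the normal density. Hence $\Psi_i(y)-y\Psi_i'(y)$ is bounded. Since $\sigma_{it}$ is of order $\sqrt\tau$ and changes by $O(\tau^{-1/2})$ per period, the one-period change in $\psi_i$ is $-w_i$ times the change in $s_i$, plus $o(1)$. Here and below, $w_i$ stands for $w_i(s_i/\sigma_{it})$.

For an active leg, the change in $s_i$ has conditional mean
$$h_i-q_i(p)=\sum_{j:\,i\in A_j}e_j+O(\eta).$$
Set $w_i=0$ for the other legs. Summing over the regular periods gives
$$\mathbb E\sum_t\sum_jw(j)\,e_j\le O(\eta)\,\tau+o(\tau).\tag{11}$$

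*Step 4: Counting legs.* Fix $\xi>0$. Choose $a>0$ so that every interval of length $3a$ has mass less than $\xi/2$ under every $\nu_j$. We claim that, if $\eta$ is small enough relative to $a$, then
$$|e_j|\ge\xi\quad\text{implies}\quad w(j)\,e_j\ge\frac{\xi a}{2\bar f}.\tag{12}$$
In case (i), $p(j)-\mu(j)$ has the sign of $e_j$ and absolute value above $3a$. By (P1) and (P4), it equals $w(j)+O(\eta)$, and (12) follows.

In cases (ii) and (iii), suppose that $e_j\ge\xi$; the other sign is symmetric. Let $D=\max_{i\in A_j}(1-\theta_i)d_i$. By (P2), $\nu_j$ has no mass in $(\mu(j)+a,\ \mu(j)+D-a)$. Its mass in $(\mu(j),\ \mu(j)+D+2a]$ is therefore less than $\xi$. Together with (P1) and (P4), this gives
$$D+2a<p(j)-\mu(j)\le D\sum_{i\in A_j}[w_i]^++a.$$
Since $D\le\bar f$, we conclude that
$$\sum_{i\in A_j}[w_i]^+>1+a/\bar f.\tag{13}$$

In case (ii), $|w_i|\le1$. By (13), at least two legs of $A_j$ have positive weight, so at most one has negative weight. Hence $w(j)>a/\bar f$.

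In case (iii), $s_i$ changes by $o(\sqrt\tau)$ within a window. If the window starts with $s_i>C_0/\eta$, then $\theta_i=0$ and $0\le w_i\le1/2+o(1)$. The case $s_i<-C_0/\eta$ is symmetric. In the remaining case, $s_i/\sigma_{it}=o(1)$ and (10) applies. Thus $|w_i|\le1/2+o(1)$ for every leg. By (13), at least three legs of $A_j$ have positive weight, so at most two have negative weight. Hence $w(j)\ge a/\bar f-o(1)$. This proves (12).

Finally, take $0<\xi'<\xi$, and let $\eta$ be small enough for (12) to hold at both levels. Then
$$w(j)\,e_j\ge\frac{\xi a}{2\bar f}\,\mathbf 1\{|e_j|\ge\xi\}-L\bar f\,\xi'.$$
We substitute this into (11), divide by $\tau$, and let $\tau\to\infty$, then $\eta\to0$, and then $\xi'\to0$. The expected number of pairs $(t,j)$ with $t$ regular and $|e_j|\ge\xi$ is $o(\tau)$. Since $\xi$ is arbitrary, Proposition 7 applies. □

## 5 CONCLUSIONS

Asymptotic optimality does not pass automatically from first-stage bid prices to the decomposition built on them. For stationary requests, continuous fares and capacities of order $\tau$, Propositions 5 and 8 give two exact thresholds. A schedule with $n\to\infty$ is asymptotically optimal on all networks if and only if $n=o(\sqrt\tau)$. When $n/\sqrt\tau\to\infty$, with $n=o(\tau)$ in the case of LRDC, the policy is asymptotically optimal on all networks with itineraries of at most $L$ legs if and only if $L\le5$. Beyond these thresholds, Proposition 6 rules out any positive fraction of the optimal revenue as a guarantee.

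The example uses gaps between fares and capacities within $O(\sqrt\tau)$ of a degenerate point. It does not account for the small deteriorations reported by Kunnumkal and Topaloglu (2010), whose test problems have at most three legs per itinerary and time-varying demand. Our positive results give no convergence rate. They also leave open bounded $n$ on general networks, $n$ of order $\sqrt\tau$ with four or five legs, LRDC with $n$ of order $\tau$ and at most five legs, and time-varying demand.

## References

Besbes, O., Kanoria, Y. and Kumar, A. (2022), 'Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances', arXiv:2205.09078.

Bumpensanti, P. and Wang, H. (2020), 'A re-solving heuristic with uniformly bounded loss for network revenue management', *Management Science* **66**(7), 2993–3009.

Chen, L. and Homem-de-Mello, T. (2010), 'Re-solving stochastic programming models for airline revenue management', *Annals of Operations Research* **177**, 91–114.

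Cooper, W. L. (2002), 'Asymptotic behavior of an allocation policy for revenue management', *Operations Research* **50**(4), 720–727.

Jasin, S. and Kumar, S. (2012), 'A re-solving heuristic with bounded revenue loss for network revenue management with customer choice', *Mathematics of Operations Research* **37**(2), 313–345.

Jasin, S. and Kumar, S. (2013), 'Analysis of deterministic LP-based booking limit and bid price controls for revenue management', *Operations Research* **61**(6), 1312–1320.

Kunnumkal, S. and Topaloglu, H. (2010), 'Computing time-dependent bid prices in network revenue management problems', *Transportation Science* **44**(1), 38–62.

Reiman, M. I. and Wang, Q. (2008), 'An asymptotically optimal policy for a quantity-based network revenue management problem', *Mathematics of Operations Research* **33**(2), 257–282.

Talluri, K. T. and van Ryzin, G. J. (2004), *The Theory and Practice of Revenue Management*, Kluwer Academic Publishers.

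Vossen, T. W. M. and Zhang, D. (2015), 'A dynamic disaggregation approach to approximate linear programs for network revenue management', *Production and Operations Management* **24**(3), 469–487.

Zhang, D. (2011), 'An improved dynamic programming decomposition approach for network revenue management', *Manufacturing & Service Operations Management* **13**(1), 35–52.

Zhang, D. and Adelman, D. (2009), 'An approximate dynamic programming approach to network revenue management with customer choice', *Transportation Science* **43**(3), 381–394.
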